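# A Threshold-Independent Undecidability Result for a Probability Logic with Deterministic Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we show that the decidability of the predicate logic of probability for almost all thresholds does not carry over from Markov chains to Semi Markov Processes (finite Markov decision processes). We use the equality operator and the deterministic, history-dependent adversaries of the logic of Lanotte and Beauquier. We first prove that it is undecidable whether such adversaries can reach a target with every probability in $[0,1]$. We then fix one formula with a single probabilistic operator, and construct a process from any two-counter machine. If the machine does not halt, the formula holds at every threshold. If it halts, the formula holds at no rational threshold strictly between 0 and 1. When the formula may depend on the machine, one fixed process with a single nondeterministic state suffices. The results transfer to Probabilistic Timed Automata, with classical or urgent semantics.

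## 1 Introduction

Most logics for probabilistic systems bound the probability of a set of runs. The predicate logic of Beauquier, Rabinovich and Slissenko [2] can also quantify over time outside the probabilistic operator. Its exact model checking on Markov chains is at least as hard as the Skolem problem [3]. Nevertheless, it is proved in [2] that a large fragment is decidable for *almost all thresholds*: it is enough to discard finitely many computable intervals, of total length as small as one wishes.

Lanotte and Beauquier [1] extended the logic to finite Markov decision processes, which they call Semi Markov Processes, and to Probabilistic Timed Automata. Their operator $\exists P_{\sim p}(\phi)$ asks for a deterministic adversary under which the probability of $\phi$ is in relation $\sim$ with $p$. They proved decidability for the thresholds 0 and 1. They observed that the result for almost all thresholds relies on the absence of nondeterminism, and their derivation recovers it only for timed automata whose urgent region graph is a Markov chain.

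An undecidability proof at one threshold would not show that this restriction is necessary, because that threshold could be discarded. In this paper we prove undecidability at all non-qualitative thresholds simultaneously. Consider the formula

$$\Phi_\alpha \;=\; \forall t.\ \exists P_{=\alpha}\big(E(t)\vee (G(t)\wedge \exists t'.B(t'))\big).$$

It belongs to the fragment that is decidable for almost all thresholds on Markov chains. From a two-counter machine we construct a process that satisfies $\Phi_p$ for every rational $p\in[0,1]$ if the machine does not halt, and for no rational $p\in(0,1)$ if it halts (Theorem 14). So no algorithm can decide this formula even at a threshold in $(0,1)$ of its own choosing. If the formula may vary, the same holds for one fixed process in which only one state offers a choice (Theorem 15). The earlier undecidability results of van der Meyden and Patra [4] enlarge the fragment, whereas we leave it unchanged.

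The main step concerns plain reachability. We prove that it is undecidable whether deterministic adversaries can reach a target with every probability in $[0,1]$ (Theorem 11). In particular, one cannot decide whether randomization helps for two reachability objectives.

In our processes the attainable probabilities form an arithmetic sum of six self-similar sets. A probability is missing exactly when a translate of a fixed Cantor set fits inside a certain open set. Under repeated magnification, the relative scales of the summands behave as registers, and fitting imposes strict linear inequalities on them. The idea of following relative scales and positions under magnification comes from the study of intersections of Cantor sets by Moreira and Yoccoz [5]. The simulation of counter machines by open constraints is in the spirit of Henzinger and Raskin [6].

Section 2 recalls the model and the logic. Section 3 proves the result on reachability, and Section 4 derives undecidability at all non-qualitative thresholds. Section 5 treats Probabilistic Timed Automata and Section 6 gives a small example. The last section compares our results with the literature and states their limits.

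## 2 Basic notions

A *Semi Markov Process* $M$ has a finite set of states, an initial state, and a labelling of the states by atomic propositions. Each state has a finite nonempty set of enabled *symbols*, and each of these carries a probability distribution on the states. All transition probabilities in this paper are rational, and transitions of probability 0 are understood to be omitted. We call $M$ a *Markov Process* if exactly one symbol is enabled at each state. A state is *absorbing* if it has a single symbol, which loops with probability 1.

An *adversary* maps each finite run to a symbol enabled at its last state [1, Definition 5]. Thus it may use the whole history, but it does not randomize. Each adversary induces a probability measure on infinite runs.

The logic $WMLO$ has atoms $B(t)$, $t<t'$ and $t\in X$, Boolean connectives, and quantifiers over naturals and finite sets of naturals. The atom $B(t)$ says that $B$ labels the state of the run at step $t$, the initial state being at step 0. The logic $PMLO$ of [1] adds probabilistic operators, of which we need only the unconditional form $\exists P_{\sim p}(\phi)$. Here $p\in[0,1]$ is rational and $\sim\ \in\{<,\le,=,\ne,\ge,>\}$. Once the free variables have been given values, this formula holds if some adversary gives $\phi$ a probability in relation $\sim$ with $p$.

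A *parametrized* formula $\phi_\alpha$ has a parameter $\alpha$ in place of a threshold, and $\phi_p$ is its instance at $p$. We call a closed formula *flat* if its probabilistic operators are unconditional, are not nested, and have no free set variables. For one parameter, the known result is the following.

**Theorem 1 ([2]; see [1, Theorem 11])** *Given a Markov Process $M$, a flat formula $\phi_\alpha$ and a rational $\epsilon>0$, one can compute a finite union $H$ of intervals, of total length less than $\epsilon$, with the following property. For each rational $p\in[0,1]\setminus H$ one can compute a $WMLO$-formula $\phi'$ such that $M\models\phi_p$ if and only if all runs of $M$ satisfy $\phi'$.*

The last condition is decidable by Büchi's theorem [7], also for Semi Markov Processes.

**Definition 2** *Consider a Semi Markov Process with two absorbing states $win$ and $lose$. The* value set *$Val(q)$ of a state $q$ is the set of probabilities of reaching $win$ from $q$, over all adversaries. The process is a* gadget *if:*

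- *under every adversary, $win$ or $lose$ is reached with probability 1;*
- *the initial state has no incoming transition;*
- *the value set of the initial state is closed and contains 0 and 1.*

*For a gadget $N$, we write $Val(N)$ for the value set of its initial state.*

For sets of reals we write $X+Y=\{x+y\mid x\in X,\ y\in Y\}$, and similarly $X-Y$ and $aX$. The norm $\|x\|$ is the maximum norm.

A *two-counter machine* is deterministic and starts with both counters at 0. It can increment a counter, branch on whether a counter is 0, and decrement a counter that it has just found to be positive. Its halting problem is undecidable [8].

## 3 Exact reachability probabilities

In this section we construct, from a two-counter machine, a gadget whose value set is $[0,1]$ exactly when the machine does not halt. We pass through programs with strict tests and through a problem of fitting Cantor sets into open sets.

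### 3.1 Programs with strict tests

**Definition 3** *A* strict program *has five real registers $x=(x_0,\dots,x_4)$ and a finite set of locations, with an initial location $s_0$. Each location is of one of three kinds.*

- *A* guess *location has a register $x_i$ and a successor $s'$. The program assigns an arbitrary real to $x_i$ and goes to $s'$.*
- *A* test *location has one or two branches $(a,s')$, with $a\in\{-3,\dots,3\}^5$ and $a\neq0$. The program may go to $s'$ if $\langle a,x\rangle>0$.*
- *An* accepting *location has no successor.*

*A configuration $(s,x)$ is* successful *if some computation from it reaches an accepting location.*

**Lemma 4** *From a two-counter machine $\mathcal C$ one can compute a strict program such that $(s_0,0)$ is successful if and only if $\mathcal C$ halts.*

**PROOF.** Name the registers $u,e,z,y_1,y_2$. The program first guesses $u$ and $e$, and tests $e>0$ and $u>2e$. It then follows the instructions of $\mathcal C$, and accepts when $\mathcal C$ halts.

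A zero test of counter $i$ becomes a location with the branch $2y_i<u$ for zero and the branch $2y_i>u$ for nonzero. The addition of $\sigma\in\{-1,1\}$ to counter $i$ becomes the following sequence, where an inequality with an absolute value stands for two consecutive tests:

1. guess $z$, and test $|z-y_i-\sigma u|<e$;
2. guess $y_i$, and test $|y_i-z|<e$;
3. guess $z$, and test $z>3e$;
4. guess $e$, and test $e>z$ and $u>2e$.

Let $n_1,n_2$ be the values of the counters. Between two simulated instructions, every computation satisfies

$$|y_i-n_iu|<e<u/2\qquad(i=1,2).$$

Indeed, this holds initially. After steps 1 and 2 both errors are less than $3e$, and steps 3 and 4 replace $e$ by a number between $3e$ and $u/2$. By the invariant, only the correct branch of a zero test is available. So success implies that $\mathcal C$ halts.

Conversely, suppose that $\mathcal C$ halts after $n$ counter updates. Start with $u=1$ and $e=5^{-n-1}$. Guess the exact new counter value in steps 1 and 2, the value $4e$ in step 3, and the value $5e$ in step 4. All tests succeed. □

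### 3.2 Cantor sets and windows

We fix the constants

$$m=10^5,\qquad r=10^{-3},\qquad \lambda=10^{-10}.$$

Note that $\lambda m=r/100$. Put $\gamma_7=1+\lambda$, $\gamma_8=1-\lambda$, and $\gamma_d=1$ for the other decimal digits $d$. Let $D$ be the unique nonempty compact set (see [9]) such that

$$D=\bigcup_{d=0}^{9}\,(d+\lambda\gamma_d D).$$

Its least element is 0 and its largest element is $c=9/(1-\lambda)$. We represent the register values $x\in\mathbb R^5$ by the compact set

$$K(x)=\sum_{i=0}^4(10^i+x_i)\,D,$$

which always contains 0.

An *index* is an integer $j$ with $0\le j<m$. We write it in decimal as $j=\sum_i j_i10^i$, and put $\langle j,x\rangle=\sum_i j_ix_i$. We define the vector $x^j$ by

$$10^i+x^j_i=\gamma_{j_i}(10^i+x_i).$$

Expanding each summand of $K(x)$ once gives

$$K(x)=\bigcup_{j=0}^{m-1}\big(j+\langle j,x\rangle+\lambda K(x^j)\big).\tag{1}$$

We call the $j$th term *piece $j$*. For all indices $j,j'$ we have

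$$|\langle j,x\rangle-\langle j',x\rangle|\le45\|x\|.\tag{2}$$

Moreover, since $(11111+15r)c<m$ and $\lambda(10^4+3r)<r/200$,

$$\|x\|\le3r\quad\text{implies}\quad K(x)\subseteq[0,m]\ \text{ and }\ \|x^j-x\|<r/200.\tag{3}$$

Thus, for small $x$, the set $K(x)$ is a row of $m$ short pieces, each of which is a reduced copy with updated registers. For each step of a program we provide a row of windows that receives all pieces but one. The remaining piece has to continue the computation.

**Definition 5** *Fix a strict program. Each location $s$ has the following* moves. *Every move other than the final move has an index $h$, called its* pivot, *and a successor location.*

- *Every location has an* idle *move, with pivot 0 and successor $s$.*
- *A location that guesses $x_i$ and goes to $s'$ has three more moves. The moves* up *and* down *have pivots $7\cdot10^i$ and $8\cdot10^i$, and successor $s$. The move* exit *has pivot 0 and successor $s'$.*
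- *A test location has a* test *move for each branch $(a,s')$, with pivot $33333$ and successor $s'$. Its* tested index *$j^*$ has digits $j^*_i=3+a_i$.*
- *An accepting location has a* final *move.*

*Each move has an* offset *$o$. The idle move has offset 0, and the other moves of $s$ receive distinct offsets in $\{-2m,-4m,-6m\}$.*

Up and down change only $x_i$ when $x$ is replaced by $x^h$. For all other pivots, $x^h=x$.

**Definition 6** *A move with offset $o$ has a* window *for each index $j$ other than its pivot. This window is the open interval $o+j+(-r,r)$, except that the window of a tested index is $o+j^*+(0,r)$. Let $O_s$ be the union of the windows of all moves of $s$. Put*

$$U_s^0=\emptyset,\qquad U_s^{n+1}=O_s\cup\bigcup\,\big(o+h+\lambda U^n_{s'}\big),\qquad U_s=\bigcup_nU_s^n,$$

*where the middle union ranges over the non-final moves of $s$, with offset $o$, pivot $h$ and successor $s'$. We say that $(s,x)$* fits at *$p\in\mathbb R$ if $p+K(x)\subseteq U_s$, and that it* fits *if it fits at some $p$.*

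By induction, the sets $U_s^n$ are open, increase with $n$, and lie in $(-7m,7m)$. Since $7m\lambda<r$, each point of $U_s^{n+1}$ is at distance less than $r$ from an integer $o+j$, where $o$ is the offset of a move of $s$ and $j$ is an index. The part of $U^{n+1}_s$ within distance $1/2$ of $o+j$ is the window of $j$ if $j$ is not the pivot, and is $o+h+\lambda U_{s'}^n$ if $j=h$.

### 3.3 Relations between fitting and success

The position of a translate depends on all later moves, and so it perturbs every test. The next lemma shows that this perturbation always has the sign that makes the test harder to pass.

**Lemma 7** *If $\|x\|\le3r$ and $(s,x)$ fits at $p$, then $p<0$ and $(s,x)$ is successful.*

**PROOF.** By compactness, $p+K(x)\subseteq U_s^n$ for some $n$. We use induction on $n$, the case $n=0$ being vacuous.

By (1), each point $p_j=p+j+\langle j,x\rangle$ belongs to $U_s^n$. Let $k_j$ be the integer at distance less than $r$ from it. By (2),

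$$|k_{j+1}-k_j-1|\le2r+135r<1.$$

Hence $k_0,\dots,k_{m-1}$ are consecutive. The blocks $\{o,\dots,o+m-1\}$ of different moves are not adjacent, so there is one move with $k_j=o+j$ for all $j$. That is,

$$|p-o+\langle j,x\rangle|<r\quad\text{for all indices } j.$$

Taking $j=0$ and $j=10^i$ gives $|p-o|<r$ and $\|x\|<2r$. In particular $p<0$, unless perhaps the move is idle. If the move is final, there is nothing more to prove.

Otherwise, let $h$ be its pivot and $s'$ its successor. By (3) we have $\|x^h\|<3r$, and so $K(x^h)\subseteq[0,m]$. The translated piece $p_h+\lambda K(x^h)$ is therefore within distance $2r$ of $o+h$, and must lie in $o+h+\lambda U_{s'}^{n-1}$. Define $p'$ by

$$\lambda p'=p-o+\langle h,x\rangle.$$

Then $p'+K(x^h)\subseteq U^{n-1}_{s'}$. By induction, $p'<0$ and $(s',x^h)$ is successful. There are four cases.

- For the idle move, $p=\lambda p'<0$ and $(s',x^h)=(s,x)$.
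- For up and down, $s'=s$, and $x^h$ differs from $x$ only in the register that $s$ overwrites. So $(s,x)$ is successful.
- For exit, the program can guess the value that the register already has.
- For a test move, $x^h=x$. The point $p_{j^*}$ lies in the window of $j^*$, so
$$0<p-o+\langle j^*,x\rangle=\lambda p'+\langle a,x\rangle<\langle a,x\rangle.$$
Hence the program may take the branch to $s'$. □

In the other direction, idle moves make the perturbation as small as we wish.

**Lemma 8** *Let $\|x\|\le r/100$.*

(a) *If $s$ is accepting, then $(s,x)$ fits.*

(b) *Consider a move of $s$ with pivot $h$ and successor $s'$. If it is a test move, suppose that $\langle a,x\rangle>0$. If $(s',x^h)$ fits, then $(s,x)$ fits.*

**PROOF.** By (3), $\lambda K(x^j)\subseteq[0,r/100]$ for every index $j$.

For (a), translate $K(x)$ by the offset of the final move. Since $|\langle j,x\rangle|\le0.45r$, every piece lies in its window.

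For (b), suppose that $(s',x^h)$ fits at $p'$. Then $p'\in U_{s'}$, so $|p'|<7m$. Let $o$ be the offset of the move, and translate $K(x)$ by

$$p=o-\langle h,x\rangle+\lambda p'.$$

Piece $h$ becomes $o+h+\lambda(p'+K(x^h))$, which is contained in $o+h+\lambda U_{s'}\subseteq U_s$. Any other piece $j$ becomes a subset of $o+j+\delta_j+[0,r/100]$, where

$$\delta_j=\lambda p'+\langle j,x\rangle-\langle h,x\rangle,\qquad|\delta_j|\le0.07r+0.45r.$$

So it lies in $o+j+(-r,r)$. This proves (b) for all moves other than test moves.

For a test move we also need $\delta_{j^*}=\lambda p'+\langle a,x\rangle>0$. Here $x^h=x$. The calculation above, applied to the idle move of $s'$, shows that if $(s',x)$ fits at $p'$ then it fits at $\lambda p'$. We may therefore take $|p'|$ small enough that $\delta_{j^*}>0$. □

**Proposition 9** *The configuration $(s_0,0)$ fits if and only if it is successful.*

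**PROOF.** One implication is Lemma 7. For the other, fix a successful computation from $(s_0,0)$. The tuples of guessed values that allow the same sequence of locations and branches are defined by finitely many strict homogeneous linear inequalities. So we may scale the guessed values to be less than $r/200$ in absolute value, and any sufficiently close approximations of them will also do.

We imitate the guess of a value $y$ for $x_i$ as follows: use up when $x_i<y$, and down when $x_i\ge y$. By (3), each such move changes $x_i$ by less than $r/200$. Thus the bound $\|x\|\le r/100$ is preserved.

To see that $x_i$ comes arbitrarily close to $y$, put

$$\xi=\log\frac{10^i+x_i}{10^i+y},\qquad \beta_+=\log(1+\lambda),\qquad\beta_-=-\log(1-\lambda).$$

The rule adds $\beta_+$ to $\xi$ when $\xi<0$, and subtracts $\beta_-$ otherwise. So $\xi$ eventually enters $[-\beta_-,\beta_+)$, where the rule is the rotation by $\beta_+$ modulo $\beta_++\beta_-$. This rotation is irrational. Otherwise there would be positive integers $k,l$ with

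$$(10^{10}+1)^k(10^{10}-1)^l=10^{10(k+l)},$$

which is impossible by parity. Hence $\xi$ comes arbitrarily close to 0. When $x_i$ is close enough to $y$, we use exit.

We obtain a finite sequence of moves from $(s_0,0)$ to an accepting location, along which $\|x\|\le r/100$ and all tests hold. Applying Lemma 8 backwards along this sequence shows that $(s_0,0)$ fits. □

### 3.4 The gadget

We use the standard correspondence between affine contractions and discounted sums. Let $Q$ be a finite set. Suppose that each $q\in Q$ has a finite nonempty list of pairs $(f,q')$, where $q'\in Q$ and $f(y)=b+\rho y$ is a rational affine map of $[0,1]$ into itself with $0<\rho<1$. The *associated process* has states $Q\cup\{win,lose\}$. At $q$ it has one symbol for each pair $(f,q')$. This symbol leads to $win$, $q'$ and $lose$ with probabilities $b$, $\rho$ and $1-b-\rho$.

**Lemma 10** *Suppose that nonempty closed sets $X_q\subseteq[0,1]$ satisfy $X_q=\bigcup f(X_{q'})$, the union being over the list of $q$. Then $Val(q)=X_q$ in the associated process, and every adversary reaches $win$ or $lose$ with probability 1.*

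**PROOF.** Under a given adversary, exactly one run from $q$ stays in $Q$. It follows a path of pairs $(f_1,q_1),(f_2,q_2),\dots$, and every such path arises from an adversary. The probability of being in $Q$ after $n$ steps is $\rho_1\cdots\rho_n$, which tends to 0.

The probability of having reached $win$ after $n$ steps is $f_1\circ\dots\circ f_n(0)$. It is within $\rho_1\cdots\rho_n$ of every point of the nonempty set $f_1\circ\dots\circ f_n(X_{q_n})\subseteq X_q$. Hence its limit belongs to $X_q$. Conversely, given $y\in X_q$, the equations provide a path with $y\in f_1\circ\dots\circ f_n(X_{q_n})$ for all $n$, and its value is $y$. □

For instance, let $unit$ be a state with the two pairs $(y\mapsto y/2,\ unit)$ and $(y\mapsto(1+y)/2,\ unit)$. Then $Val(unit)=[0,1]$.

**Theorem 11** *From a two-counter machine $\mathcal C$ one can compute a gadget $N_{\mathcal C}$ such that $Val(N_{\mathcal C})=[0,1]$ if and only if $\mathcal C$ does not halt. Hence it is undecidable whether a given Semi Markov Process satisfies $\exists P_{=p}(\exists t.B(t))$ for all rationals $p\in[0,1]$.*

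**PROOF.** Take the program of Lemma 4. Put

$$J=[-8m,8m],\qquad R_s=J\setminus U_s,\qquad K=K(0),\qquad\kappa=\max K=11111c.$$

The set $R_{s_0}-K$ is a compact subset of $I=[-8m-\kappa,\,8m]$ and contains both endpoints of $I$. A number $p$ belongs to it exactly when $p+K$ meets $R_{s_0}$.

We claim that $R_{s_0}-K\ne I$ if and only if $(s_0,0)$ fits. If it fits at $p$, then $p\in J\subseteq I$ and $p\notin R_{s_0}-K$. Conversely, let $p\in I\setminus(R_{s_0}-K)$. The set $R_{s_0}$ contains $[-8m,-7m]$ and $[7m,8m]$, and $\kappa\le m$. If $p\le-8m$, then $p+\kappa\in R_{s_0}$. If $p\ge7m$, then $p\in R_{s_0}$. Both are excluded, so $p+K\subseteq J$, and therefore $p+K\subseteq U_{s_0}$. This proves the claim.

By Proposition 9 and Lemma 4, $R_{s_0}-K=I$ if and only if $\mathcal C$ does not halt. It remains to realize this set, up to normalization, as a value set.

Let $F_s$ be obtained from $J$ by removing the windows of $s$ and the interiors of the intervals $o+h+\lambda J$ of its non-final moves. The removed intervals have disjoint closures, contained in the interior of $J$. So $F_s$ is a finite union of nondegenerate closed rational intervals, each shorter than $J$. Definition 6 gives

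$$R_s=F_s\cup\bigcup\,(o+h+\lambda R_{s'}).$$

Consequently the sets $X_s=(R_s+8m)/(16m)$ satisfy equations of the form required by Lemma 10, with each interval of $F_s$ represented by an affine image of $X_{unit}=[0,1]$. Similarly, $Y=1-D/c$ is the union of ten images of itself under increasing rational affine contractions of $[0,1]$. Thus we obtain a state with value set $X_{s_0}$ and five distinct states with value set $Y$.

Put $L=16m+\kappa$. Add an initial state with a single symbol. It leads to the first of these six states with probability $16m/L$, and to the other five with probabilities $10^ic/L$, for $i=0,\dots,4$. An adversary makes independent choices on the six branches. Hence

$$Val(N_{\mathcal C})=\frac{16m}{L}X_{s_0}+\sum_{i=0}^4\frac{10^ic}{L}\,Y=\frac{R_{s_0}-K+8m+\kappa}{L}.$$

So $N_{\mathcal C}$ is a gadget with the required property. For the last assertion, label $win$ by $B$, and note that a closed proper subset of $[0,1]$ misses a rational. □

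We record two features of the construction for Section 4.2. First, 0 belongs to the value set of every non-absorbing state of $N_{\mathcal C}$. Second, only finitely many arrangements of windows and pivots are possible at a location. So the transition probabilities belong to a finite set independent of $\mathcal C$, and the numbers of symbols per state and of successors per symbol are bounded independently of $\mathcal C$.

**Corollary 12** *It is undecidable, given a Semi Markov Process with two absorbing targets, whether every pair of lower bounds on their reachability probabilities that a randomized adversary can meet can also be met by a deterministic one.*

**PROOF.** In $N_{\mathcal C}$ the probabilities of $win$ and $lose$ always add up to 1. Mixing the adversaries of values 0 and 1 gives every pair $(p,1-p)$. A deterministic adversary meets this pair exactly when $p\in Val(N_{\mathcal C})$. □

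## 4 Undecidability at all non-qualitative thresholds

When the machine halts, the value set misses an interval, but we know neither its position nor its length. In this section we use a time variable to move reduced copies of this interval across every rational threshold in $(0,1)$.

### 4.1 A fixed formula

Put

$$\phi(t)=E(t)\vee(G(t)\wedge\exists t'.B(t')),\qquad\Phi_\alpha=\forall t.\,\exists P_{=\alpha}(\phi(t)).$$

The formula $\Phi_\alpha$ is flat. The construction below contains a Markov chain with an eigenvalue whose argument is an irrational multiple of $\pi$, a familiar source of aperiodic behaviour (see [10]).

**Proposition 13** *From a gadget $N$ one can compute a Semi Markov Process $M(N)$ with the following properties.*

- *If $Val(N)=[0,1]$, then $M(N)\models\Phi_p$ for every rational $p\in[0,1]$.*
- *If $Val(N)\neq[0,1]$, then $M(N)\not\models\Phi_p$ for every rational $p\in(0,1)$.*

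**PROOF.** Let $g$ be the initial state of $N$ and let $V=Val(N)$. We add to $N$ an absorbing state $top$, a new copy of $unit$, and the following states.

- The state $g'$ has one symbol, leading to $unit$.
- The state $dig$ has a symbol $(d,q)$ for each $d\in\{0,1,2\}$ and $q\in\{dig,g\}$. It leads to $q$, $top$ and $lose$ with probabilities $1/3$, $d/3$ and $(2-d)/3$.
- The state $fill$ has a symbol for each $q\in\{fill,g'\}$. It leads to $q$ with probability $2/3$ and to $lose$ with probability $1/3$.
- The four *rotor* states $rot_k$, with $k\in\mathbb Z/4\mathbb Z$, have one symbol each. It leads to $rot_k$, $rot_{k+1}$, $rot_{k+2}$, $rot_{k+3}$ and $lose$ with probabilities $8/30$, $9/30$, $2/30$, $1/30$ and $1/3$.

We label $top$ and $rot_0$ by $E$, the states $g$ and $g'$ by $G$, and $win$ by $B$. There are no other labels.

We also take a *mirror copy* of this whole structure. In it, $G$ labels the same states as before, $E$ labels the states that had neither $E$ nor $G$, and $B$ labels only $lose$. After a visit to $g$ or $g'$, exactly one of $win$ and $lose$ is reached, almost surely. So the probabilities of $\phi(n)$ from corresponding states of the two copies, under corresponding adversaries, add up to 1.

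Finally we add an initial state $init$, labelled by $G$. It has three symbols for each copy. The first leads to $dig$ and $rot_0$ with probability $1/2$ each, the second leads to $fill$, and the third leads to $g'$.

Write $W_n(q)$ for the set of probabilities of $\phi(n)$ when the process starts at $q$. Then $\Phi_p$ holds exactly when $p\in W_n(init)$ for all $n$. The symbol leading to $g'$ gives $W_0(init)=W_1(init)=[0,1]$. We now compute the other sets, in the first copy and for $n\ge1$.

From $dig$, an adversary that chooses digits $d_1,\dots,d_n$ and enters $g$ exactly at step $n$ obtains $\sum_kd_k3^{-k}+3^{-n}z$, with any $z\in V$. Every other adversary obtains a multiple of $3^{-n}$ less than 1. Since $0\in V$,

$$W_n(dig)=3^{-n}\big(\{0,\dots,3^n-1\}+V\big).$$

In the same way, $W_n(fill)=[0,(2/3)^n]$.

The transition matrix restricted to the rotor states is circulant, with eigenvalues $2/3$, $(3\pm4\mathrm i)/15$ and 0. Define $\theta$ by $\exp(\mathrm i\theta)=(3+4\mathrm i)/5$. Then $W_n(rot_0)=\{v_n\}$, where

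$$v_n=\tfrac14(2/3)^n+\tfrac12\,3^{-n}\cos n\theta,\qquad 0\le v_n\le(2/3)^n.$$

The symbol leading to $g'$ gives $\phi(n+1)$ probability 0. Altogether,

$$W_{n+1}(init)=Z_n\cup(1-Z_n),\qquad\text{where }\ Z_n=\tfrac12\big(W_n(dig)+v_n\big)\cup[0,(2/3)^n].$$

If $V=[0,1]$, then $W_n(dig)=[0,1]$ and $Z_n\supseteq[0,1/2]$. This proves the first property.

Suppose now that $V\neq[0,1]$, and let $p\in(0,1)$ be rational. By symmetry we may assume $p\le1/2$. For $n$ large we have $n\ge2$ and $p>(2/3)^n$. As $3^nv_n=2^{n-2}+\frac12\cos n\theta$, the condition $p\in Z_n$ then implies

$$2p\cdot3^n-\tfrac12\cos n\theta\in\mathbb Z+V.\tag{4}$$

The right-hand side is a closed proper subset of $\mathbb R$, invariant under integer translations.

Since $p$ is rational, $2p\cdot3^n$ is constant modulo 1 along some infinite arithmetic progression. The number $(3+4\mathrm i)/5$ is not an algebraic integer, so $\theta/\pi$ is irrational. Hence the values $\frac12\cos n\theta$ along any tail of that progression are dense in $[-1/2,1/2]$. Therefore (4) fails for infinitely many $n$, and $p\notin Z_n$ for infinitely many $n$.

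If $p=1/2$, then also $p\notin1-Z_n$ for these $n$. If $p<1/2$, then $p\notin 1-Z_n$ for all large $n$, because $\max Z_n$ tends to $1/2$. In both cases $p\notin W_{n+1}(init)$ for some $n$. □

Put $M_{\mathcal C}=M(N_{\mathcal C})$. Theorem 11 and Proposition 13 give our main result.

**Theorem 14** *From a two-counter machine $\mathcal C$ one can compute a Semi Markov Process $M_{\mathcal C}$ such that, for every rational $p\in(0,1)$,*

$$M_{\mathcal C}\models\Phi_p\quad\text{if and only if}\quad\mathcal C\text{ does not halt.}$$

### 4.2 A fixed process

We can instead place the machine in the formula.

**Theorem 15** *There is a Semi Markov Process $M^*$, with only one state at which several symbols are enabled, that has the following property. From a two-counter machine $\mathcal C$ one can compute a $WMLO$-formula $\psi(t)$, with $t$ as its only free variable, such that for every rational $p\in(0,1)$,*

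$$M^*\models\forall t.\,\exists P_{=p}(\psi(t))\quad\text{if and only if}\quad\mathcal C\text{ does not halt.}$$

**PROOF.** Call a state of $M_{\mathcal C}$ *active* if it is neither absorbing nor a rotor state. Let $M'$ be obtained by adding at each active state a symbol $quit$, which leads to the state $lose$ of the same copy. For $init$ we use the first copy.

This does not change the sets $W_n(init)$. Indeed, from $init$ and from every active state of the first copy, an adversary can already avoid all labelled states at all later steps, almost surely. At $init$ it goes to $fill$. At $fill$ it always selects $fill$, and at $dig$ it always selects $(0,dig)$. From the remaining active states it plays for value 0. Such behaviour has the same effect on $\phi(n)$ as quitting. The claim for the mirror copy follows by complementation.

Number the symbols at each active state of $M_{\mathcal C}$, and number the successors of each symbol. The *type* of a symbol consists of its number, the list of probabilities of its successors, and the position of a rotor state in this list, if there is one. By the remarks after Theorem 11, all types belong to a finite set independent of $\mathcal C$.

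The initial state of $M^*$ is $hub$, and its symbols are the types in this set. The symbol $\tau$ leads to a state $(\tau,k)$ with the $k$th probability listed in $\tau$. This state returns to $hub$, unless $k$ is the rotor position of $\tau$. In that case it leads to $rot_0$ in a copy of the rotor, with its own absorbing state, in which each transition takes two steps. Every state of $M^*$ has its own atomic proposition.

A run of $M^*$ simulates a run $q_0q_1\cdots$ of $M'$, two steps for one, starting with $q_0=init$:

- If $q_n$ is active, then $M^*$ is at $hub$ at step $2n$. Let $(\tau,k)$ be its next state. If $q_n$ has a symbol of type $\tau$, then $q_{n+1}$ is the $k$th successor of that symbol. Otherwise the simulated run quits.
- If $q_n$ is a rotor state, the simulated run copies the next rotor transition.
- If $q_n$ is absorbing, then $q_{n+1}=q_n$.

Each finite run of $M'$ that ends in an active state comes from exactly one run of $M^*$ of twice its length. Hence every adversary of $M^*$ induces a deterministic adversary of $M'$, under which runs are distributed as the simulated runs. Conversely, every adversary of $M_{\mathcal C}$ can be simulated. So the attainable probabilities that the simulated run satisfies $\phi(n)$ form exactly the set $W_n(init)$.

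A deterministic finite automaton, computable from $\mathcal C$, obtains $q_{\lfloor t/2\rfloor}$ from the first $t+1$ states of the run of $M^*$. By the translation of automata into logic [7], there are $WMLO$-formulae $E^*(t)$, $G^*(t)$ and $B^*(t)$ saying that this state has the corresponding label. Put

$$\psi(t)=E^*(t)\vee(G^*(t)\wedge\exists t'.B^*(t')).$$

This formula says that the simulated run satisfies $\phi(\lfloor t/2\rfloor)$. The result follows from Theorem 14. □

**Corollary 16** *No algorithm, given a Semi Markov Process $M$, outputs a rational $p\in(0,1)$ together with the truth value of $\Phi_p$ in $M$. The same holds when the process is fixed to be $M^*$ and the input is a flat parametrized formula. In particular, Theorem 1 does not extend to Semi Markov Processes, nor even to the single process $M^*$, for any $\epsilon\in(0,1)$.*

**PROOF.** By Theorems 14 and 15, such an algorithm would decide halting. An extension of Theorem 1 would provide one: compute $H$, choose a rational $p\in(0,1)\setminus H$, compute $\phi'$, and decide whether all runs satisfy $\phi'$. □

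## 5 Probabilistic Timed Automata

In this section we transfer the results to the timed model of [1, Definition 16]. A Probabilistic Timed Automaton attaches to each transition a clock condition, a set of clocks to reset, and a probability. The probability of a transition whose condition fails is diverted to a trap state. In the classical semantics an adversary chooses a delay and a symbol. In the urgent semantics the delay must be the least one that enables a transition [1, Definitions 17 and 27].

For a Semi Markov Process $M$, let $T_M$ be the automaton with the same states, labels, transitions and probabilities, in which every condition is $true$ and no clock is reset.

**Lemma 17** *A flat formula without clock predicates holds in $M$ if and only if it holds in $T_M$, under either semantics.*

**PROOF.** The trap state is unreachable, and $M$ and $T_M$ have the same sequences of labels. Under the urgent semantics every delay is 0, so the adversaries of $T_M$ are those of $M$.

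Under the classical semantics, an adversary of $M$ can be imitated with delay 0. Conversely, fix an adversary of $T_M$. It determines the delays, so each finite run of $M$ has at most one timed version consistent with it. Forgetting delays therefore gives a deterministic adversary of $M$ with the same distribution on sequences of states. So every probabilistic operator has the same truth value in both models. □

Hence, by Theorems 11, 14 and 15 and Corollary 16, we obtain the following.

**Theorem 18** *The undecidability assertion of Theorem 11, Theorems 14 and 15, and Corollary 16 hold for Probabilistic Timed Automata, with classical or urgent semantics.*

Corollary 33 and Theorem 34 of [1] assert decidability for almost all thresholds under the urgent semantics. They are stated for arbitrary automata, but are derived through Lemma 32 of [1], which assumes at most one symbol at each state. Theorem 18 shows that this assumption must be part of their statements. The asserted algorithms no longer exist if it is dropped at even one state.

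## 6 An example

We illustrate the two steps of the proof on a gadget with five states. Let $w\in[1/2,1)$ be rational. The initial state of $N_w$ leads to $q_1$ with probability $w$ and to $q_2$ with probability $1-w$. Each $q_i$ has two symbols, both of which stay at $q_i$ with probability $1/3$. The first sends the remaining probability to $lose$, and the second sends it to $win$.

By Lemma 10, $Val(q_i)$ is the middle-third Cantor set $C$, and so

$$Val(N_w)=wC+(1-w)C.$$

It is classical that this set is $[0,1]$ exactly when $w\le3/4$. If $w>3/4$, it misses the interval $(1-2w/3,\ 2w/3)$. On the other hand, for weights $a\ge b\ge a/3$ we have

$$[0,a+b]=[0,a/3+b]\ \cup\ \big(2a/3+[0,a/3+b]\big),$$

and the new weights $a/3$ and $b$ are again within a factor 3 of each other. Repeatedly expanding the heavier summand thus approximates every point of $[0,a+b]$ by points of the closed set $aC+bC$.

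So the existence of a missing probability tests the strict linear inequality $w>3(1-w)$ between the weights of two branches. Section 3 arranges an unbounded sequence of such tests.

By Proposition 13, the process $M(N_{3/4})$ satisfies $\Phi_p$ for every rational $p\in[0,1]$. For any rational $w\in(3/4,1)$, however close to $3/4$, the process $M(N_w)$ satisfies $\Phi_p$ for no rational $p\in(0,1)$.

## 7 Discussion

We have shown that the qualitative thresholds are the limit of the decidability theorem of [1]. Allowing any other rational threshold makes one fixed flat formula undecidable, and discarding an exceptional set as in Theorem 1 does not help.

The closest earlier lower bounds for this logic are those of van der Meyden and Patra [4]. They concern Markov chains, and use either set variables quantified into the probabilistic operator or polynomial combinations of probabilities. Our formulae use neither feature. The Skolem-hardness of [3] already arises for flat formulae, but it concerns particular thresholds, which Theorem 1 is allowed to discard.

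Exact and multi-objective reachability have been studied for several classes of adversaries. For randomized adversaries the attainable values form an interval with computable endpoints, and exact queries are decidable [11]. For memoryless deterministic adversaries, the corresponding achievability problems are NP-complete [11, 12]. Undecidability for deterministic strategies with several objectives was proved in [13] for two-player stochastic games. Theorem 11 has one player and one target, and asks about all thresholds at once.

Dube [14] and Jolivet and Kari [15] proved undecidability results for self-affine sets in the plane, where the two coordinates may contract at different rates. Our construction takes place on the line, and obtains independent scales from the summands of an arithmetic sum. The proof of Theorem 11 shows that, for a fixed compact set $K$, it is undecidable whether $R-K$ is an interval, where $R$ is given by a finite graph-directed system of rational similarities.

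Our proofs need both the equality operator and deterministic adversaries. They give no lower bound for formulae that use only $<,\le,\ge,>$, or for randomized adversaries. They also do not settle the decidability of $\exists P_{=p}(\exists t.B(t))$ at a single given $p$, a question that includes the target discounted-sum problem [16].
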